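# An asymptotically optimal Steffensen-based method for derivative-free strongly convex minimization in variable precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Derivative-free variants of Newton's method spend about $n^2/2$ function values on each step. In this paper, the least possible cost of derivative-free minimization is determined asymptotically in Brent's variable-precision model, where a value with $p$ correct binary digits costs essentially $p$ and all other work is free. For strongly convex functions of $n$ variables with a bounded Lipschitz Hessian, a Steffensen-based method finds $N$ digits of the minimizer for the price of $(3+o(1))\,n\log_2 n$ values of precision $N$. No method does better, even a randomized one that succeeds only with a small fixed probability. Here $N\to\infty$ first and then $n\to\infty$. For quadratic functions evaluated in a fixed ball, the optimal cost is $(1+o(1))\,n\log_2 n$, so additional smoothness cannot remove the logarithm there.

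**Mathematics Subject Classification.** 65K05, 65Y20, 90C56.

**Keywords.** Unconstrained optimization, derivative-free, Steffensen's method, variable precision, lower bound.

## 1. Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where $f$ is smooth but only its values can be computed. Newton's iteration $x^+=x-H(x)^{-1}g(x)$ needs the gradient $g$ and the Hessian $H$. Afzalinejad [1] replaced $H$ by Steffensen differences of $g$, whose steps shrink with the error, and proved quadratic convergence. He also proposed differencing once more to obtain derivative-free methods. The purpose was to keep the speed of Newton's method at a low cost. This raises the question of how low the cost can be.

The order of convergence does not settle this question. A rapidly convergent method needs more and more digits of $f$, and small difference steps destroy many of them by cancellation. Brent [4] therefore charged each evaluation according to its precision. He measured a method by its *asymptotic constant*, the cost of finding $N$ digits of the solution divided by the cost of one evaluation with $N$ digits, as $N\to\infty$. For one equation in one unknown and an essentially linear cost, which is the case of fast multiplication, he obtained the constant $4$ for a Steffensen iteration and $3$ for the secant method.

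For problem (1.1), the main issue is the dependence on $n$. A method that forms a difference Hessian at each step has a constant of order $n^2$. The matrix can also be reused, as in [3, 6]. A matrix with $P$ correct digits costs about $n^2P$, and each step then gains $P$ digits at a cost of about $nN$. Balancing these costs gives a constant of order $n^{3/2}$. In the other direction, the solution consists of $nN$ digits, which suggests only a lower bound of order $n$.

Recent lower bounds for derivative-free optimization count exact values [7, 14]. The studies [10, 12] allow adjustable accuracy, but at a price that is exponential in the number of digits. Rounding errors of Newton's method in mixed precision are analyzed in [5]. None of these results determines Brent's constant for (1.1).

In this paper, that constant is found to leading order in $n$. For strongly convex functions with a bounded Lipschitz Hessian and an essentially linear cost, it is

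$$3n\log_2 n+O(n\log\log n).$$

For quadratic functions evaluated in a fixed ball, the factor $3$ becomes $1$. If a value with $p$ digits costs $p^\alpha$, the constant for both classes has order $n^{2-\alpha}$ when $0<\alpha<1$ and order $n$ when $\alpha>1$. The lower bounds allow arbitrary adaptive choices of points and precisions, unlimited memory and randomization.

The method combines two known ideas: Hessian–vector products by differences [9], and the recursion behind Kiełbasiński's binary cascade refinement for linear systems [8]. The main contribution is the lower bound. It uses conditioning of a random instance on adaptive observations, as in [2, 13], and a summation over scales, as in [11]. The new step is an inequality that limits the use of a scalar evaluation in two ways at once. The evaluation imposes only one linear condition, and it carries only a limited number of digits. Both limits are needed in our proof to reach the sharp constant.

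Section 2 presents the method and Section 3 proves the lower bound. Section 4 contains some practical remarks, Section 5 compares costs, and Section 6 concludes.

## 2. A Steffensen-based method in variable precision

### 2.1. The cost of a method

Fix $0<\mu<1<\Lambda$ and $M>0$. Let $\mathcal F_n$ be the class of $C^2$ functions on $\mathbb R^n$ with

$$\mu I\preceq H(x)\preceq \Lambda I,\qquad \|H(x)-H(y)\|\le M\|x-y\|,\qquad \|x^*\|\le 1,$$

where $x^*$ is the minimizer. Let $\mathcal Q_n$ consist of the quadratic members of $\mathcal F_n$. For $\mathcal Q_n$, evaluations are confined to $\|x\|\le2$, since rescaling $x$ would otherwise give digits for free. No such restriction is made for $\mathcal F_n$. Put

$$\sigma=3\ \text{ for }\mathcal F_n,\qquad \sigma=1\ \text{ for }\mathcal Q_n.$$

An *oracle* for $f$ is any map $F$ with $|F(x,p)-f(x)|\le 2^{-p}$ for all permitted $x$ and all $p\ge1$. An evaluation with precision $p$ costs $w(p)$. As in [4], $w$ satisfies

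$$\lim_{p\to\infty} w(tp)/w(p)=t^\alpha\qquad(t>0). \tag{2.1}$$

We assume that $w$ is positive and nondecreasing and that $\alpha>0$. The main case $\alpha=1$ includes $w(p)=p$ and $w(p)=p\log(1+p)$.

A method knows $n,N,\mu,\Lambda,M$. It chooses points, precisions and an output $\hat x$ as measurable functions of the earlier answers and possibly of a random seed. Its own arithmetic is exact and free. It *succeeds* if $\|\hat x-x^*\|\le2^{-N}$. Its worst-case cost over the class, the oracles and the seeds is denoted by $K(N)$. We may assume that this bound holds for arbitrary sequences of answers, by stopping the method when it is undefined or about to exceed $K(N)$.

### 2.2. The method: nested differences

Suppose that $f\in\mathcal F_n$ and $\|x-x^*\|\le\delta$. Steffensen's choice is a difference step of the size of $\delta$. We use this step and its repeated square roots:

$$T=\lceil\log_2 n\rceil,\qquad h_j=\delta^{\,2^{j-T}}\quad(j=0,\dots,T).$$

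Thus $h_T=\delta$ and $h_j=h_{j-1}^2$. Let $F_j$ denote a value of $f$ requested with error at most $h_j^3$, and let $e_i$ be the $i$th unit vector. The gradient is approximated by

$$\hat g_i=\frac{F_T(x+\delta e_i)-F_T(x-\delta e_i)}{2\delta}. \tag{2.2}$$

For a unit vector $v$, the product $H(x)v$ is approximated by

$$D_j(v)_i=\frac{F_j(x+h_jv+h_je_i)-F_j(x+h_jv)-F_j(x+h_je_i)+F_j(x)}{h_j^2}. \tag{2.3}$$

For other vectors, set $D_j(v)=\|v\|D_j(v/\|v\|)$ and $D_j(0)=0$. The values $F_j(x)$ and $F_j(x+h_je_i)$ are computed once for each $j$. Every product then needs $n+1$ further values.

Only one matrix is formed, and it has the lowest precision. It is the matrix $L$ with columns $D_0(e_1),\dots,D_0(e_n)$. Approximate solutions of $H(x)s=b$ are defined recursively by

$$S_0(b)=L^{-1}b,\qquad S_j(b)=s+S_{j-1}\big(b-D_j(s)\big),\quad\text{where } s=S_{j-1}(b).$$

The iteration formula is

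$$x^+=x-S_T(\hat g). \tag{2.4}$$

**Lemma 2.1.** *There is $C=C(n,\mu,\Lambda,M)\ge1$ with the following property. If $f\in\mathcal F_n$ and $\|x-x^*\|\le\delta\le1/C$, then (2.4) is well defined and $\|x^+-x^*\|\le C\delta^2$.*

*Proof.* Write $H=H(x)$. With exact values, the quotient (2.3) equals

$$\int_0^1\!\!\int_0^1 e_i^tH(x+sh_jv+s'h_je_i)\,v\,ds\,ds'.$$

The oracle errors change it by at most $4h_j$. Hence $D_j(v)=Hv+O(h_j\|v\|)$. Taylor's theorem similarly gives $\hat g=g(x)+O(\delta^2)$. In particular $L=H+O(h_0)$ is nonsingular for small $\delta$. This proves

$$\|b-HS_j(b)\|=O(h_j\|b\|) \tag{2.5}$$

for $j=0$.

Assume (2.5) for $j-1$, and put $s=S_{j-1}(b)$ and $r=b-D_j(s)$. Then $\|s\|=O(\|b\|)$ and $\|r\|=O(h_{j-1}\|b\|)$. Therefore

$$b-HS_j(b)=\big(D_j(s)-Hs\big)+\big(r-HS_{j-1}(r)\big)=O\big((h_j+h_{j-1}^2)\|b\|\big),$$

which is (2.5) for $j$.

Since $\hat g=O(\delta)$, we get $S_T(\hat g)=H^{-1}g(x)+O(\delta^2)$. The exact Newton step also has error $O(\delta^2)$, and the lemma follows. □

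**Theorem 2.2.** *For each of the classes $\mathcal F_n$ and $\mathcal Q_n$, there is a deterministic method that always succeeds and, when $\alpha=1$, satisfies*

$$\limsup_{N\to\infty}\frac{K(N)}{w(N)}\le\sigma(n+1)\big(\lceil\log_2n\rceil+5\big).$$

*The same upper limit is $O(n^{2-\alpha})$ for $\alpha<1$ and $O(n)$ for $\alpha>1$, with constants depending only on $\alpha$.*

*Proof.* Put $p=\log_2(1/\delta)$. A value $F_j$ has precision $3p\,2^{j-T}$. For $j\ge1$, one step uses $2^{T-j}$ products $D_j$. We count the gradient, the shared values, the matrix and these products. By (2.1), one step costs at most $(\Gamma+o(1))w(3p)$ as $p\to\infty$, where

$$\Gamma=2n+(n+1)\Big(\sum_{j=0}^T2^{\alpha(j-T)}+n2^{-\alpha T}+\sum_{j=1}^T2^{(1-\alpha)(T-j)}\Big).$$

For $\alpha=1$ we have $\Gamma\le(n+1)(T+5)$. For $\alpha<1$ we have $\Gamma=O(n^{2-\alpha})$, and for $\alpha>1$ we have $\Gamma=O(n)$.

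For $\mathcal F_n$, first find a point within $1/(2C)$ of $x^*$. Projected gradient steps on the unit ball, with difference quotients of fixed precision, do this at a cost independent of $N$. Then apply (2.4) with

$$\delta_t=2^{-N2^{-t}}/C,\qquad t=\lceil\log_2N\rceil,\dots,2,1.$$

Since $C\delta_t^2=\delta_{t-1}$, the final error is at most $2^{-N}$.

For fixed $t$, the cost of step $t$ divided by $w(N)$ has upper limit at most $\Gamma3^\alpha2^{-\alpha t}$. To sum these limits, note that $w(p/2)\le2^{-\alpha/2}w(p)$ for large $p$. Hence step $t$ costs $O(2^{-\alpha t/2}w(N)+1)$ uniformly in $t$, and $\log N=o(w(N))$. Dominated convergence gives the bound $3^\alpha\Gamma/(2^\alpha-1)$, which is $3\Gamma$ for $\alpha=1$.

For $\mathcal Q_n$, the differences have no truncation error. Take $x=0$, use the step $1$ in (2.2) and (2.3), and request $F_j$ with error $h_j$. All points have norm at most $2$. Estimate (2.5) still holds and $\hat g=g(0)+O(\delta)$, so $x^+=x^*+O(\delta)$. One step with $p=N+O(1)$ suffices, at a cost of at most $(\Gamma+o(1))w(N)$. □

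## 3. A lower bound for all derivative-free methods

The two classes are treated together. Fix positive integers $k,A,J,m$ with

$$5k<n,\qquad nA+m\le k^2, \tag{3.1}$$

and put

$$\lambda=\frac{N}{A+J+1},\qquad\varepsilon=2^{-\lambda}.$$

The test function will have $J$ layers of $\lambda$ digits each, and a run will be divided into $A$ rounds. In Sections 3.1–3.3, constants may depend on all the fixed parameters but not on $N$, and $N$ is assumed sufficiently large.

### 3.1. A random test function

Let $\mathbb S$ be the space of symmetric $n\times n$ matrices with the Frobenius norm. Choose a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. For $1\le a\le J$ and $1\le\nu\le m+1$, set

$$\chi_{a\nu}(x)=\chi(\|x\|/\varepsilon^a-2\nu)\ \text{ if }\sigma=3,\qquad \chi_{a\nu}(x)=1\ \text{ if }\sigma=1.$$

The shells on which $0<\chi_{a\nu}<1$ are pairwise disjoint.

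Fix a unit vector $b$. For a family $W=(W_{a\nu})$ of matrices in $\mathbb S$, define

$$f_W(x)=\tfrac12\|x\|^2-\varepsilon^Jb^tx+\tfrac12\sum_{a,\nu}\varepsilon^a\chi_{a\nu}(x)\,x^tW_{a\nu}x,$$

$$\Phi(W)=\sum_{a,\nu}\varepsilon^aW_{a\nu},\qquad H=I+\Phi(W).$$

The terms with first index $a$ form *layer* $a$.

The *level* $q$ of an evaluation with precision $p$ is the least integer $a\ge1$ such that $\sigma(a-\frac12)\lambda\ge p$ or $a=J+1$. The answer to the evaluation is the value of $f_W$ with the layers $a\ge q$ deleted. An answer of level $1$ does not depend on $W$. The other evaluations are called *informative*, and they satisfy

$$p>\sigma\big(q-\tfrac32\big)\lambda\ge\sigma\lambda/2. \tag{3.2}$$

For the analysis we also use a perturbed Richardson iteration for $Hz=b$:

$$z_0=b,\qquad r_i=b-Hz_i,\qquad z_{i+1}=z_i+r_i+\varepsilon^{i+2}\zeta_i\quad(0\le i<A).$$

Write $z_i-z_{i-1}=\varepsilon^iu_i$. Let all orthonormal coordinates of $W$ and of the vectors $\zeta_i$ be independent $\mathcal N(0,\gamma^2)$ variables.

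Let $\mathcal G$ be the event $\|(W,\zeta)\|\le c$. If the constant $c$ is small enough, the following statements hold on $\mathcal G$.

**(a)** *The function $f_W$ belongs to the class, and $x^*=\varepsilon^JH^{-1}b$.*

For $\sigma=3$, a term of layer $a$ has the form $\varepsilon^{3a}\varphi(x/\varepsilon^a)$. Here $\varphi$ is smooth and compactly supported, with derivatives up to order three of size $O(c)$. So the third derivative of $f_W$ is $O(c)$. In both cases the Hessian is $I+O(\varepsilon)$. On $\|x\|\le2\varepsilon^J$ all cutoffs equal $1$, and the stationary point $\varepsilon^JH^{-1}b$ lies inside this ball.

**(b)** *The answers form an oracle for $f_W$.*

Layer $a$ has size $O(\varepsilon^{\sigma a})$ at every permitted point. So the deleted terms, if any, have total size $O(\varepsilon^{\sigma/2}2^{-p})$.

**(c)** *For all relevant $i$,*

$$\|u_i\|\le2,\qquad \|H^{-1}b-z_i-r_i\|\le\varepsilon^{i+2}. \tag{3.3}$$

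Indeed, we may assume $\|\Phi(W)\|\le\varepsilon/2$ and $\|\zeta_i\|\le1/4$. The identity $r_{i+1}=-\Phi(W)r_i-\varepsilon^{i+2}H\zeta_i$ gives $\|r_i\|\le\varepsilon^{i+1}$ by induction. Both bounds follow, because $H^{-1}b-z_i-r_i=(H^{-1}-I)r_i$.

Now fix $\gamma>0$, independently of $N$, so that $\Pr(\mathcal G)\ge1/2$. We never condition on $\mathcal G$.

### 3.2. Dividing a run into rounds

Consider an observer who sees the seed of the method and all the answers. The vectors $z_1,\dots,z_A$ are disclosed to the observer one at a time, by a rule given below. The disclosures do not affect the method. *Round $i$* is the period in which exactly $z_0,\dots,z_i$ are known.

Every observation is an affine function of $(W,\zeta)$ that is chosen on the basis of earlier observations. By induction, the conditional law of $W$ is the Gaussian law that the same observations would give if they had been fixed in advance.

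To describe this law, let $V$ be the space of perturbations $\Delta$ of $W$ that leave all answers given so far unchanged. In round $i$, the law is supported on a translate of $V$. Its inverse covariance on $V$ is the quadratic form $Q_i/\gamma^2$, where

$$Q_i(\Delta)=\|\Delta\|^2+\sum_{s<i}\varepsilon^{-2s-4}\|\Phi(\Delta)z_s\|^2.$$

At any moment of a round $i<A$, define the *index* as the largest dimension of a subspace of $V$ on which

$$Q_i(\Delta)\le4\varepsilon^{-2i-2}\|\Phi(\Delta)z_i\|^2. \tag{3.4}$$

By the Courant–Fischer theorem, the index is the number of eigenvalues of the conditional covariance of $r_i$ that are at least $\gamma^2\varepsilon^{2i+2}/4$.

The rule is that $z_{i+1}$ is disclosed as soon as the index is at most $k$. A round may contain no evaluations. Nothing further is disclosed after $z_A$.

**Lemma 3.1.** *Let $C$ be a constant. Suppose that $\|u_{i+1}\|\le2$ and $Q_i(\Delta)\le C\varepsilon^{-2i-2}\|\Phi(\Delta)z_i\|^2$. Then, for large $N$, inequality (3.4) holds for $\Delta$ with $i+1$ in place of $i$.*

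*Proof.* Put $t=\|\Phi(\Delta)z_i\|$. We have $\|\Phi(\Delta)\|=O(\varepsilon\|\Delta\|)=O(\varepsilon^{-i}t)$. Hence $\|\Phi(\Delta)z_{i+1}\|=(1+O(\varepsilon))t$. On the other hand,

$$Q_{i+1}(\Delta)=Q_i(\Delta)+\varepsilon^{-2i-4}t^2=(1+O(\varepsilon^2))\,\varepsilon^{-2i-4}t^2.\qquad\square$$

For $u\in\mathbb R^n$, let $\mathcal T_u:\mathbb S\to\mathbb R^n$ be the map $Y\mapsto Yu$. Its adjoint sends $v$ to $(vu^t+uv^t)/2$, so

$$\mathcal T_u\mathcal T_u^*=\tfrac12\big(\|u\|^2I+uu^t\big). \tag{3.5}$$

Thus $r_0$ initially has covariance at least $\gamma^2\varepsilon^2I/2$, and the initial index is $n$. An evaluation lowers the index by at most one. By Lemma 3.1, a disclosure with $\|u_{i+1}\|\le2$ does not lower it. Consequently, *as long as the disclosed vectors $u_s$ have norm at most $2$, the next disclosure takes place at index exactly $k$.*

For $1\le i\le A$, let $Z_i$ be the space of all $Y\in\mathbb S$ such that

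- $Yz_s=0$ for all $s<i$;
- $x_j^tYx_j=0$ for all informative evaluation points $x_j$ of the rounds before $i$.

This space is determined before $z_i$ is disclosed. If there are at most $m$ informative evaluations, then $\operatorname{codim}Z_i\le k^2$ by (3.1). The next lemma shows that these conditions leave the product $Yu_i$ free in almost all directions.

**Lemma 3.2.** *For each $\eta>0$ there is $\tau=\tau(n,k,\gamma,\eta)\in(0,1)$ with the following property. Let $Z\subset\mathbb S$ have codimension at most $k^2$. Let $u$ be a Gaussian vector whose covariance has at least $k$ eigenvalues not smaller than $\gamma^2/4$. Then the probability that $\|u\|\le2$ and $\mathcal T_u|_Z$ has fewer than $n-4k$ singular values at least $\tau$ does not exceed $\eta$.*

*Proof.* Let $(B_l)$ be an orthonormal basis of $Z^\perp$. Take $k$ orthonormal eigenvectors belonging to the stated eigenvalues. The sum of $\sum_l\|B_lv\|^2$ over these vectors $v$ is at most $k^2$. So one of them satisfies $\sum_l\|B_lv\|^2\le k$. By (3.5),

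$$(\mathcal T_v|_Z)(\mathcal T_v|_Z)^*\succeq\tfrac12I-\sum_l(B_lv)(B_lv)^t.$$

The last sum has at most $4k$ eigenvalues above $1/4$. Hence $\mathcal T_v|_Z$ has at least $n'=n-4k$ singular values not smaller than $1/2$. Let $X(u)$ be the $n'\times n'$ compression of $\mathcal T_u|_Z$ to the corresponding singular vectors. Then $X$ is linear and $|\det X(v)|\ge2^{-n'}$.

In distribution, $u=u'+tv$, where $t\sim\mathcal N(0,\gamma^2/4)$ is independent of $u'$. For fixed $u'$, the polynomial $t\mapsto\det X(u'+tv)$ has degree $n'$ and leading coefficient $\det X(v)$. Its modulus is at least $(\theta/2)^{n'}$ unless $t$ is within $\theta$ of the real part of a root. That exception has probability at most $2n\theta/\gamma$.

If $\|u\|\le2$, all singular values of $X(u)$ are at most $2$. Outside the exception, the smallest is therefore at least $(\theta/4)^{n'}$. Take $\theta=\min\{1,\gamma\eta/(2n)\}$ and $\tau=(\theta/4)^{n'}$. □

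Let $\omega\in(0,1]$ be a fixed success probability, and take $\tau$ from Lemma 3.2 with $\eta=\omega/(4A)$. Call a run *regular* if $z_A$ is disclosed and, for $1\le i\le A$, we have $\|u_i\|\le2$ and $\mathcal T_{u_i}|_{Z_i}$ has at least $n-4k$ singular values not smaller than $\tau$.

**Lemma 3.3.** *Suppose that a method makes at most $m$ informative evaluations, and succeeds with probability at least $\omega$ for every function in the class and every oracle. Then, for large $N$, it has a regular run.*

*Proof.* By (a) and (b), the event that $\mathcal G$ holds and the method succeeds has probability at least $\omega/2$.

Suppose the run ends in a round $i<A$. The index then exceeds $k$, so $r_i$ has conditional standard deviation at least $\gamma\varepsilon^{i+1}/2$ in some direction. On $\mathcal G$, success and (3.3) imply

$$\|\varepsilon^{-J}\hat x-z_i-r_i\|\le\varepsilon^{A+1}+\varepsilon^{i+2}\le2\varepsilon^{i+2}.$$

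The observer knows $\hat x$ and $z_i$, so this inequality has conditional probability $O(\varepsilon)$.

Next consider the moment just before $z_i$ is disclosed, and suppose that $u_1,\dots,u_{i-1}$ have norm at most $2$. The index is $k$. Hence Lemma 3.2 applies conditionally to $Z_i$ and $u_i=\varepsilon^{-i}r_{i-1}+\varepsilon\zeta_{i-1}$. The exceptional events for $i=1,\dots,A$ have total probability at most $\omega/4$.

On $\mathcal G$ all the $u_i$ have norm at most $2$. A regular run therefore occurs with probability at least $\omega/4-O(\varepsilon)>0$. □

### 3.3. Counting the evaluations at one scale

The following theorem is the central estimate. It does not involve the cost function. We write $t_+=\max\{t,0\}$.

**Theorem 3.4.** *Assume (3.1) and let $N$ be large. In a regular run with at most $m$ informative evaluations, their levels $q_j$ satisfy*

$$\sum_j\min\Big\{1,\frac{(q_j-d)_+}{d}\Big\}\ \ge\ \frac{(n-5k)(A-d-2)}{d+2} \tag{3.6}$$

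*for every integer $d$ with $1\le d\le J/2$.*

*Proof.* We may assume $A>d+2$. The argument is deterministic and is applied to the completed run.

*Step 1. Light and heavy evaluations.* Each informative point $x_j$ lies in at most one shell. So there is $\nu\le m+1$ with $\chi_{a\nu}(x_j)\in\{0,1\}$ for all $a$ and $j$. Only the matrices with this second index will be perturbed.

For each $j$ there is then an integer $\rho_j\le q_j$ such that a perturbation $\Delta$ of this kind changes the $j$th answer by

$$\tfrac12\sum_{a<\rho_j}\varepsilon^a\,x_j^t\Delta_{a\nu}x_j .$$

Call evaluation $j$ *light* if $\rho_j\le2d$, and *heavy* otherwise.

*Step 2. Perturbations that no light evaluation sees.* For $d\le a\le2d$, put

$$E_a=\{Y\in\mathbb S:\ x_j^tYx_j=0\text{ for all light }j\text{ with }\rho_j>a\}.$$

Then $E_d\subset\dots\subset E_{2d}=\mathbb S$. Let $\Pi_d$ be the orthogonal projector onto $E_d$. For $a>d$, let $\Pi_a$ be the orthogonal projector onto $E_a\cap E_{a-1}^\perp$. For $Y\in\mathbb S$, define $\Delta(Y)$ by

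$$\Delta(Y)_{a\nu}=\varepsilon^{d-a}\Pi_aY\qquad(d\le a\le2d),$$

with all other components zero.

We have $\Phi(\Delta(Y))=\varepsilon^dY$. The perturbation changes no light answer, and it changes a heavy answer by $\frac12\varepsilon^dx_j^tYx_j$.

The quadratic form $G(Y)=\|\Delta(Y)\|^2$ satisfies $G(Y)\ge\|Y\|^2$. Its determinant is $\varepsilon^{-2D}$, where

$$D=\sum_{a=d}^{2d}(a-d)\operatorname{rank}\Pi_a=\sum_{a=d}^{2d-1}\operatorname{codim}E_a\le\sum_{j\text{ light}}(\rho_j-d)_+ . \tag{3.7}$$

*Step 3. Distributing the determinant over the rounds.* Set $Z_0=\mathbb S$, $Z_{A+1}=\{0\}$ and $R_i=Z_i\cap Z_{i+1}^\perp$. For $Y\in R_i$, let $\tilde Y$ minimize $G$ on $Y+Z_{i+1}$. The map $Y\mapsto\tilde Y$ is linear, and the form $G_i(Y)=G(\tilde Y)$ satisfies

$$G_i(Y)\ge\|\tilde Y\|^2\ge\|Y\|^2.$$

The forms $G_i$ are successive Schur complements of $G$. Hence

$$\prod_{i=0}^A\det G_i=\det G=\varepsilon^{-2D}.$$

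Put $\kappa=\tau/8$, and let $\beta_i$ be the number of eigenvalues of $G_i$ above $(\kappa/\varepsilon)^2$. All other eigenvalues are at least $1$. If $\sum_i\beta_i\ge D+1$, we would get $(\kappa/\varepsilon)^{D+1}\le\varepsilon^{-D}$, that is, $\kappa^{D+1}\le\varepsilon$. This is false for large $N$, because $D\le mJ$. Therefore

$$\sum_i\beta_i\le D. \tag{3.8}$$

*Step 4. A condition for each round.* Fix $1\le i\le A-d-2$. Let $m_i$ be the number of heavy evaluations in the rounds $i,\dots,i+d+1$. We claim that

$$\beta_i+m_i\ge n-5k. \tag{3.9}$$

The map $\mathcal T_{u_i}$ vanishes on $Z_{i+1}$. By regularity, $R_i$ thus contains a subspace of dimension $n-4k$ on which $\|Yu_i\|\ge\tau\|Y\|$. After imposing at most $\beta_i+m_i$ linear conditions, we obtain a subspace $U$ on which, in addition,

$$G(\tilde Y)\le(\kappa/\varepsilon)^2\|Y\|^2$$

and $x_j^t\tilde Yx_j=0$ for those $m_i$ heavy evaluations.

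Let $Y\in U$ and $\Delta=\Delta(\tilde Y)$. Since $\tilde Y\in Z_i$, the heavy answers of the rounds before $i$ are also unchanged. So $\Delta$ belongs to the space $V$ at the end of round $i+d+1$.

For $s<i$ we have $\tilde Yz_s=0$. For $s\ge i$, the relation $\tilde Yu_i=Yu_i$ gives

$$\tilde Yz_s=\varepsilon^iYu_i+\sum_{t=i+1}^s\varepsilon^t\tilde Yu_t .$$

The last sum has norm at most $4\varepsilon^{i+1}\|\tilde Y\|\le\frac\tau2\varepsilon^i\|Y\|$. Hence

$$\tfrac\tau2\,\varepsilon^{i+d}\|Y\|\le\|\Phi(\Delta)z_s\|\le3\varepsilon^{i+d}\|Y\|\qquad(i\le s\le A).$$

It follows that

$$Q_{i+d}(\Delta)=O(\varepsilon^{-2}\|Y\|^2),\qquad \varepsilon^{-2(i+d)-2}\|\Phi(\Delta)z_{i+d}\|^2\ge\tfrac{\tau^2}{4}\varepsilon^{-2}\|Y\|^2 .$$

By Lemma 3.1, $\Delta$ satisfies (3.4) for round $i+d+1$.

The map $Y\mapsto\Delta$ is linear and injective. So the index at the end of that round is at least $\dim U\ge n-4k-\beta_i-m_i$. The round ended with a disclosure, because $i+d+1<A$. The index was therefore at most $k$, which proves (3.9).

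*Step 5. Summation.* A heavy evaluation is counted in at most $d+2$ of the numbers $m_i$. Summing (3.9) and using (3.7) and (3.8), we obtain

$$\sum_{j\text{ light}}(\rho_j-d)_++(d+2)\,\#\{j\text{ heavy}\}\ \ge\ (n-5k)(A-d-2).$$

Whether it is light or heavy, evaluation $j$ contributes at most $(d+2)\min\{1,(q_j-d)_+/d\}$ to the left side. This gives (3.6). □

### 3.4. The optimal cost

It remains to add the inequalities (3.6) over the scales $d$.

**Theorem 3.5.** *Let $\omega\in(0,1]$ and let $n$ exceed an absolute constant. Consider the class $\mathcal F_n$ with $\sigma=3$, or the class $\mathcal Q_n$ with $\sigma=1$ and evaluations in $\|x\|\le2$. Suppose that, for every $N$, a possibly randomized method succeeds with probability at least $\omega$ for every function in the class and every oracle. If $\alpha=1$, then*

$$\liminf_{N\to\infty}\frac{K(N)}{w(N)}\ \ge\ \sigma n\big(\log_2n-4\log_2\log_2n-C_0\big),$$

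*where $C_0$ is an absolute constant. For every $\alpha>0$, the same lower limit is at least $c_\alpha\max\{n,n^{2-\alpha}\}$, where $c_\alpha>0$ depends only on $\alpha$.*

*Proof.* Let $\alpha=1$ and $\ell=\log_2n$. Choose

$$k=\lceil n/\ell\rceil,\qquad A=\lfloor n/(6\ell^3)\rfloor,\qquad J=\lfloor A/\ell\rfloor,\qquad m=\lfloor4n\ell A\rfloor .$$

These numbers satisfy (3.1) for large $n$.

Suppose that $K(N)\le Bw(N)$ for infinitely many $N$. We may assume $B\le\sigma n\ell$. By (2.1) and (3.2), the number of informative evaluations is at most $(2+o(1))n\ell(A+J+1)\le m$. So Lemma 3.3 provides a run to which Theorem 3.4 applies. The levels take finitely many values, and the same two relations give

$$B\ge(1-o(1))\,\frac{\sigma}{A+J+1}\sum_j\big(q_j-\tfrac32\big)\qquad(N\to\infty). \tag{3.10}$$

The function $\psi_q(t)=\min\{1,(q-t)_+/t\}$ is nonincreasing, and

$$\int_0^\infty\psi_q(t)\,dt=\frac q2+\int_{q/2}^q\frac{q-t}{t}\,dt=q\ln2 .$$

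For $q\ge4$, this yields $\sum_{d\ge3}\psi_q(d)\le q\ln2-2$. For $q=2,3$ the sum is zero. In all cases it is at most $(q-\frac32)\ln2$.

Adding (3.6) over $3\le d\le J/2$, we conclude that

$$\ln2\,\sum_j\big(q_j-\tfrac32\big)\ge(n-5k)(A-J)\sum_{3\le d\le J/2}\frac1{d+2}.$$

Insert this in (3.10) and let $N\to\infty$. The result is

$$B\ge\sigma(n-5k)\,\frac{A-J}{A+J+1}\,\big(\log_2J-O(1)\big).$$

Here $k/n$ and $(J+1)/A$ are $O(1/\ell)$, and $\log_2J=\ell-4\log_2\ell-O(1)$, with absolute constants. This proves the first assertion.

For general $\alpha$, take $k=\lfloor n/10\rfloor$, $J=2$ and $m=nA$, where $4\le A\le k^2/(2n)$. Either some run has more than $m$ informative evaluations, or (3.6) applies with $d=1$. In both cases some run has at least $n(A-3)/6$ informative evaluations. By (3.2), the lower limit is at least

$$\frac{n(A-3)}6\Big(\frac{\sigma}{2(A+3)}\Big)^\alpha .$$

The choices $A=4$ and $A=\lfloor k^2/(2n)\rfloor$ give the orders $n$ and $n^{2-\alpha}$. □

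Theorems 2.2 and 3.5 together give the results announced in the introduction.

## 4. Some practical remarks

(1) Lemma 2.1 uses only that the Hessian is Lipschitz near $x^*$ and nonsingular at $x^*$. Given such local bounds and a sufficiently close starting point, the cost in Theorem 2.2 with $\sigma=3$ is attained at any nondegenerate stationary point. Convexity is needed only for the starting phase.

(2) The matrix $L$ has only about $2^{-T}\log_2(1/\delta)$ correct digits. For moderate accuracy, a smaller depth $T$ should be used so that $L$ remains a good approximation. The choice $T=0$ is the ordinary difference Newton method with a Steffensen step.

(3) The test functions of Section 3 are infinitely differentiable, and their condition numbers tend to $1$. Hence the logarithm is not caused by ill conditioning. If $\alpha=1$ and evaluations are confined to $\|x\|\le2$, every class between $\mathcal Q_n$ and $\mathcal F_n$ has an optimal constant of order $n\log n$. This includes the analytic members of $\mathcal F_n$.

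(4) For $\sigma=1$, the proof never uses that the matrices $x_jx_j^t$ have rank one. It applies unchanged to measurements $\operatorname{tr}(B_jH)$ with arbitrary symmetric $B_j$ of bounded norm. Thus the same lower bound holds for solving a positive definite linear system from adaptive linear measurements of its matrix.

## 5. Comparison of costs

A difference Newton step based on quadratic interpolation uses $(n+1)(n+2)/2$ values with error $\delta^3$. With the schedule of Theorem 2.2 and $\alpha=1$, its asymptotic constant is $3(n+1)(n+2)/2$. Table 1 compares this number with the bound for (2.4). The entries are computed from the formulas and are not experimental results.

**Table 1.** Asymptotic cost, in function values of full precision.

| $n$ | Difference Newton method | Upper bound for (2.4) |
|---:|---:|---:|
| 10 | 198 | 297 |
| 100 | 15 453 | 3 636 |
| 1 000 | 1 504 503 | 45 045 |
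| 10 000 | 150 045 003 | 570 057 |

## 6. Conclusion

The evaluation cost of high-precision derivative-free minimization has been determined to leading order in the dimension, when the price of a value is essentially proportional to its number of digits. For strongly convex functions with a bounded Lipschitz Hessian, $(3+o(1))\,n\log_2n$ values of full precision are necessary and sufficient as $N\to\infty$. Nested Steffensen differences attain this cost, and randomization does not reduce it.

Three questions remain open. The two bounds differ by $O(n\log\log n)$. For smoother classes evaluated in a fixed ball, the leading factor is only located between $1$ and $3$. For $\alpha\ne1$, the order in $n$ has been found but not the leading factor.

## References

[1] M. Afzalinejad, Rapidly convergent Steffensen-based methods for unconstrained optimization. *RAIRO: OR* **53** (2019) 657–666.

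[2] M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth, The gradient complexity of linear regression. *Proc. Mach. Learn. Res.* **125** (2020) 627–647.

[3] R.P. Brent, Some efficient algorithms for solving systems of nonlinear equations. *SIAM J. Numer. Anal.* **10** (1973) 327–344.

[4] R.P. Brent, Multiple-precision zero-finding methods and the complexity of elementary function evaluation, in *Analytic Computational Complexity*, edited by J.F. Traub. Academic Press (1975) 151–176.

[5] N. Brisebarre, G. Carrino, T. Mary and E. Riccietti, Mixed precision Newton's method for optimization. Preprint arXiv:2607.04828 (2026).

[6] N. Doikov and G.N. Grapiglia, First and zeroth-order implementations of the regularized Newton method with lazy approximated Hessians. Preprint arXiv:2309.02412 (2023).

[7] P. Kerger, Closing the oracle-complexity gap in derivative-free convex optimization: a near-quadratic lower bound from exact function values. Preprint arXiv:2607.13335 (2026).

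[8] A. Kiełbasiński, Iterative refinement for linear systems in variable-precision arithmetic. *BIT* **21** (1981) 97–103.

[9] D.A. Knoll and D.E. Keyes, Jacobian-free Newton–Krylov methods: a survey of approaches and applications. *J. Comput. Phys.* **193** (2004) 357–397.

[10] A. Paing and A. Jacot, Convex optimization is free when accuracy is expensive. Preprint arXiv:2609.35418 (2026).

[11] M. Pătraşcu and E.D. Demaine, Logarithmic lower bounds in the cell-probe model. *SIAM J. Comput.* **35** (2006) 932–963.

[12] A. Suvorikova, I. Pavlov, A. Vasin, G. Bychkov, A. Antsiferova, D. Dvinskikh and A. Gasnikov, Wall-clock complexity for zeroth-order optimization with tunable oracle fidelity. Preprint arXiv:2605.31346 (2026).

[13] J.F. Traub, G.W. Wasilkowski and H. Woźniakowski, *Information-Based Complexity*. Academic Press (1988).

[14] W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li and Z. Lin, Near-optimal exact-value zeroth-order complexity for smooth strongly convex optimization. Preprint arXiv:2609.18728 (2026).
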